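# On Reuse and Retention of Labeled Data in Meta-learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Few-shot benchmarks assemble combinatorially many $k$-way tasks from a pool of $N$ labeled classes, yet known bounds credit the pool with only about $N/k$ independent tasks. We show that its value on unseen classes depends on the number $m$ of training classes still available at test time. For any finite family $\mathcal A$ of inner-loop algorithms and any bounded loss, the excess transfer risk can be made at most $\sqrt{2\ln|\mathcal A|/N_{\rm eff}}$, where $N_{\rm eff}=(m+1)(N+k)/(m+k)$. With full retention this rate is optimal and does not depend on $k$, even if the pool is too small to form a single task. Conversely, every meta-learner that keeps only a summary much shorter than one example needs $k$ times as many classes. For every intermediate $m$ and a fixed number of shots, $N_{\rm eff}\gtrsim\log|\mathcal A|$ is necessary and sufficient for a small constant excess risk. We also give an explicit reduction that carries guarantees for independent tasks over to pools of classes, uniformly in $k$.

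## 1 Introduction

Al-Shedivat, Li, Xing and Talwalkar [1] pointed out a mismatch between how meta-learning is evaluated and how it is deployed. Benchmarks recombine the same labeled examples into a practically endless stream of tasks. In personalization, the data is private and cannot be used in this way. Their analysis therefore counts independent tasks, and leaves open how much a reusable pool is actually worth.

The standard answer for $N$ classes and $k$-way tasks is $N/k$, the number of disjoint tasks in the pool. For general algorithms this looks unavoidable. A method such as MAML processes all $k$ support sets jointly, so one rare class can change every prediction in a task. If $N<k$, there is not even one training task on which to run it.

We show that $N/k$ is correct for learners that discard their training data, and too small by a factor of $k$ for learners that keep it. A retained class can be recombined with the support sets of the *test* task. If $m$ classes are retained, the effective number of tasks is

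$$
N_{\rm eff}:=\frac{(m+1)(N+k)}{m+k},\qquad 0\le m\le N. \tag{1}
$$

This grows from $N/k+1$ at $m=0$ to $N+1$ at $m=N$.

**Contributions.**

1. We bound the excess transfer risk in terms of $N_{\rm eff}$ for arbitrary inner-loop algorithms and bounded losses. No score structure, monotonicity or smoothness is assumed. With full retention, the bound also holds with high probability.
2. We prove lower bounds against all meta-learners, however they encode what they keep. For a fixed number of shots, these match at constant accuracy for every $m$. They match at every accuracy when $m=0$ or $m\ge\min\{N,k\}$.
3. We give a black-box algorithm that turns a meta-learner for independent tasks into one for a pool of classes, with no loss that depends on $k$.

## 2 Related Work

**Meta-learning theory.** The bounds of Baxter [2] and Maurer [3], and more recent results on few examples per task [4, 5], assume independent training tasks. In few-shot classification each such task consumes $k$ classes. Galanti, György and Hutter [6] study the independent-class model used here. Their bound for nearest-class-center classifiers contains a term of order $k/\sqrt N$.

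**Reusing a labeled pool.** Analyses based on U-statistics give an effective sample size of $N/k$ [7]. For contrastive learning from a fixed pool, Hieu and Ledent [8, 9] obtain sample complexities linear in the number of negatives. Lei et al. [10] obtain logarithmic dependence, but count independent tuples, each containing about $k$ examples.

**Memorization and privacy.** Brown et al. [11] exhibit single-task problems in which accurate learners must memorize examples. Aliakbarpour et al. [12] separate privacy models for multitask learning and meta-learning. We quantify the exchange between retained data, labeled classes and the number of ways.

**Techniques.** Our upper bounds use the information-theoretic analysis of posterior sampling and Bayesian learning [13, 14], combined with minimax duality as in [15]. The lower bounds use polynomial secret sharing [16], the inner-product extractor [17] and a linear version of density-restoring partitions [18]. The ranking step of our algorithm is a finite-population form of Border's theorem on auctions [19]; see [20] for a related reduction when $k=2$. Its analysis controls a posterior over membership in the training set, as in privacy auditing [21].

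## 3 Background

### 3.1 Tasks from a Pool of Classes

Fix $k\ge2$ ways, $s\ge1$ shots and a finite input space $\mathcal X$. None of our risk bounds depends on $|\mathcal X|$. A *class* is a distribution on $\mathcal X$. Drawing a random class and $s+1$ independent examples from it gives a *record* $z=(S,x)$, with support set $S\in\mathcal X^s$ and query $x$. Let $P$ be the law of a record. Our upper bounds hold for any $P$ on $\mathcal X^s\times\mathcal X$.

To form an *episode*, draw independent records $z_1,\dots,z_k\sim P$ and a uniform index $J\in[k]$. An algorithm $A$ receives $T=(S_1,\dots,S_k)$ and $x=x_J$, and predicts $J$. Its *transfer risk* is

$$
\mathcal R(A,P):=\mathbb E\,\ell(A;T,J,x),\qquad \ell\in[0,1].
$$

The 0–1 loss is $\mathbf 1\{A(T,x)\ne J\}$. We fix a family $\mathcal A$ with $2\le|\mathcal A|<\infty$, such as gradient descent from every finite-precision initialization. Write $\mathcal R^\star(P):=\min_{A\in\mathcal A}\mathcal R(A,P)$.

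### 3.2 Meta-algorithms and Retention

A meta-algorithm receives $N$ independent records $Z=(Z_1,\dots,Z_N)$ and produces a summary. At test time it predicts from the summary and the input $(T,x)$ of an independent episode. It *retains $b$ bits* if the summary takes at most $2^b$ values. The two phases may share a random seed that is independent of the data. Its *excess risk* is its expected test loss minus $\mathcal R^\star(P)$.

A meta-algorithm is a *selector* if it chooses $A\in\mathcal A$ from the summary and $T$, without seeing the query, and then runs $A$.

**Notation.** $T_{-J}$ is $T$ without its $J$th entry. Entropy $H$, mutual information $I$ and KL divergence are in nats.

## 4 Analysis

All proofs are in Appendix A.

### 4.1 The Effective Number of Tasks

**Theorem 1.** *For every $0\le m\le N$ and every loss in $[0,1]$, there is a selector whose excess risk, for every $P$, is at most*

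$$
\sqrt{\frac{2\ln|\mathcal A|}{N_{\rm eff}}}.
$$

*Its summary consists of $m$ training records and, for each member of $\mathcal A$, one integer weight in $\{0,\dots,2N|\mathcal A|\}$.*

The weights act as a meta-learned prior. Their size depends on $\mathcal A$ but not on the size of an example.

The idea is as follows. Given the other $k-1$ support sets, the query's class is just one more record, and it is interchangeable with a retained one. After enough records, one more reveals little about the best algorithm. The learner does not know which test class is the query's. It does not need to know, because $J$ is independent of $T$.

With full retention we also obtain high confidence and a fast rate for small risk.

**Theorem 2.** *For every $\delta\in(0,1)$, $a>0$ and loss in $[0,1]$, there is a selector that retains $Z$ and has the following property. For every $P$, with probability at least $1-\delta$ over $Z$, its transfer risk given $Z$ is at most*

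$$
(1+a)\,\mathcal R^\star(P)+20\Big(1+\frac1a\Big)\frac{\ln(|\mathcal A|/\delta)}{N}.
$$

The lower bounds allow arbitrary predictors, including ones outside $\mathcal A$.

**Theorem 3.** *There is an absolute constant $c>0$ with the following property. Let $k\ge2$, $s,d,N\ge1$ and $0\le m\le N$ be integers. For each item below, there are arbitrarily large finite spaces $\mathcal X$, each with a family of at most $2^d$ algorithms, on which the worst-case excess risk under the 0–1 loss is at least:*

1. *$c\min\{1,\sqrt{d/N}\}$, for every meta-algorithm;*
2. *$c\min\{1,\sqrt{kd/N}\}$, for every meta-algorithm that retains $\frac1{20}\log_2|\mathcal X|$ bits;*
3. *$c\min\{1,d/N_{\rm eff}\}$, for every meta-algorithm that retains $(m+\frac1{20})\log_2|\mathcal X|$ bits.*

**Observations.** The following statements concern the worst case over input spaces and families of size $2^d$.

**O1.** With full retention, excess risk $\varepsilon$ takes $\Theta(d/\varepsilon^2)$ classes, for every $k$ and $s$. Million-way classification needs no more training classes than two-way classification. Retaining $\min\{N,k\}$ records already gives this rate, since then $N_{\rm eff}\ge N/2$.

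**O2.** With a summary whose size does not grow with the size of an example, the same accuracy takes $\Theta(kd/\varepsilon^2)$ classes. This covers every method that trains on unlimited recombined episodes and then commits to a member of $\mathcal A$.

**O3.** For $m\le k$, we have $N_{\rm eff}\asymp(m+1)(N/k+1)$. Retained records *multiply* the number of disjoint tasks. A record occupies $s+1$ examples, and replacing $m$ by $(s+1)m$ changes (1) by a factor of at most $s+1$. Thus, for fixed $s$, the threshold for a small constant excess risk is $N_{\rm eff}\asymp d$.

### 4.2 Implications for the Limited Supervision Regime

**Evaluation.** The labeling budget proposed in [1] does not by itself determine the attainable risk. Two protocols with the same labels can differ by a factor of $k$ in effective sample size, depending on whether training examples are available at test time.

**Privacy.** Item 2 of Theorem 3 also applies to a summary of any length that is $\eta$-differentially private in each record, for any fixed $\eta$. Such a summary has density at most $e^{\eta N}$ relative to its law on one fixed training set. It can therefore be produced by rejection sampling from the shared seed. The accepted index fits in $\frac1{20}\log_2|\mathcal X|$ bits with probability tending to one as $|\mathcal X|$ grows. So releasing only a private summary costs at least a factor of order $k$ in labeled classes.

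## 5 Meta-learning by Test-time Recombination

Theorems 1 and 2 rely on the minimax theorem. For the 0–1 loss and full retention, we now give an explicit method. It wraps any meta-learner $\mathbf M$ that maps $u+v$ episodes to an algorithm, where $u<N$.

Let $n=N+k$. For $0\le b<n$, let $\phi_b$ be the probability that a uniform $(k-1)$-subset of an $(n-1)$-set avoids $b$ given elements.

**Algorithm 1 (test-time recombination).**

1. Pool the $N$ training and $k$ test support sets, in uniformly random order.
2. Generate $u+v$ episodes independently. For each, choose a uniform training class and a uniform ordered $k$-tuple of distinct pool members containing it. Use that class's query.
3. Run $\mathbf M$ on these episodes to obtain $A$.
4. Given the test query $x$, let $w_j$ be the probability that $A$ assigns $x$ to pool member $j$ on a uniform ordered tuple containing $j$.
5. Draw a random ranking of the pool such that $\mathbb E\,\phi_{b_j}=w_j$ for every $j$, where $b_j$ members are ranked above $j$. Predict the highest-ranked test class.

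Lemma 6 shows that this ranking always exists.

**Theorem 4.** *Suppose that changing any one of the last $v$ episodes changes each output probability of $\mathbf M$ by a factor of at most $e^\eta$. Suppose also that, on independent episodes from any distribution $\nu$, the expected $\nu$-risk of its output is at most $\alpha$ times the best $\nu$-risk in $\mathcal A$, plus $\varepsilon$. Put $\beta=v(e^\eta-1)/N$. Then, for every $P$ and $k$, Algorithm 1 has expected 0–1 risk at most*

$$
(1-u/N)^{-2}\,e^{2\beta}\,\big(\alpha\mathcal R^\star(P)+\varepsilon\big).
$$

**Any meta-learner.** With $v=0$, no stability is required. Every distribution-free guarantee for $u$ independent episodes holds for $N=2u$ classes up to a factor of $4$. For $N\ge2u$, the factor is $1+O(u/N)$.

**Optimal rate.** Take $u=0$ and $v=N$, and choose $A$ with probability proportional to $\exp(-\lambda\cdot\#\text{errors})$. This has $\eta=2\lambda$, and its expected training error exceeds the minimum by at most $\ln|\mathcal A|/(\lambda N)$ [22]. Replacing one episode by a fresh one shows that its expected risk is at most $e^\eta$ times its expected training error. Taking $\lambda=\sqrt{\ln|\mathcal A|/N}$ gives excess risk $O(\lambda)$.

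**Parametric families.** Suppose that the error sets of $\mathcal A$ have VC dimension $V\ge1$ and that $0<\lambda:=\sqrt{V\ln N/N}\le1/2$. Following [23], keep one algorithm for each error pattern on the first $u=\lfloor\lambda N\rfloor$ episodes. At most $(u+1)^V$ remain. By the $\varepsilon$-net theorem, the best of them has expected excess $\nu$-risk $O(V\ln N/u)$. Exponential weighting on $v=N$ further episodes then gives excess risk $O(\sqrt{V\ln N/N})$.

## 6 Conclusion

A pool of $N$ classes is worth about $N/k$ tasks to a learner that discards it and about $N$ tasks to one that keeps it. Formula (1) gives the exchange rate between these extremes at constant accuracy.

Several limitations remain. For $0<m<\min\{N,k\}$, we have not determined the exact dependence on accuracy: our bounds are of order $d/N_{\rm eff}$ and $\sqrt{d/N_{\rm eff}}$. Algorithm 1 repeats meta-training for each test task, and we have not evaluated it empirically. The results also assume independent classes and queries that are classified one at a time.

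## A Proofs

### A.1 Proof of Theorem 1

There are finitely many deterministic selectors of the stated form, and the shared seed allows any mixture of them. By the minimax theorem, it suffices to meet the bound on average under each finitely supported prior on $P$. Fix such a prior, and let $A^\star=A^\star(P)$ be a risk minimizer.

**The weights.** Retain $Z_1,\dots,Z_m$. From the other records form $n=\lfloor(N-m)/(m+k)\rfloor$ disjoint blocks $B_1,\dots,B_n$ of $m+k$ records. Let $B_{n+1}$ be a fresh block, used only in the analysis.

Put $Q=2N|\mathcal A|$ and let $V_0$ be constant. For $1\le t\le n$, let $q_t$ be the posterior of $A^\star$ given $(V_{t-1},B_t)$, and set $V_t=(\lceil Qq_t(A)\rceil)_{A\in\mathcal A}$. Normalizing $V_t$ gives a distribution $\tilde q_t\ge q_t/(1+|\mathcal A|/Q)$. Hence

$$
H(A^\star\mid V_t)\le-\mathbb E\ln\tilde q_t(A^\star)\le H(A^\star\mid V_{t-1},B_t)+\frac1{2N}.
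$$

Telescoping gives

$$
\sum_{t=0}^nI(A^\star;B_{t+1}\mid V_t)\le\ln|\mathcal A|+\tfrac12\le2\ln|\mathcal A|.
$$

Choose $t$ whose summand is at most $2\ln|\mathcal A|/(n+1)$, and retain $V=V_t$.

**The retained records.** Given $P$, the variable $V$ is independent of $Z_{\le m}$ and of the test episode. Each of $Z_1,\dots,Z_m,z_J$ is an independent draw from $P$, also independent of $(J,T_{-J})$. For $i<m$ we may therefore replace $z_J$ by $Z_{i+1}$ in the $i$th term below. The chain rule gives

$$
\sum_{i=0}^mI(A^\star;z_J\mid V,Z_{\le i},J,T_{-J})
=I(A^\star;Z_{\le m},z_J\mid V,J,T_{-J})
\le I(A^\star;B_{t+1}\mid V).
$$

The inequality holds because $(Z_{\le m},z_J,T_{-J})$ is a function of $m+k$ fresh records. Since $z_J=(S_J,x)$, another use of the chain rule gives an $i$ with

$$
I_0:=I(A^\star;x\mid V,Z_{\le i},J,T)\le\frac{2\ln|\mathcal A|}{(m+1)(n+1)}\le\frac{4\ln|\mathcal A|}{N_{\rm eff}}.
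$$

Here we used $n+1=\lfloor(N+k)/(m+k)\rfloor\ge(N+k)/(2(m+k))$.

**The selection.** Draw $\tilde A$ from the posterior of $A^\star$ given $(V,Z_{\le i},T)$. The index $J$ is independent of $(A^\star,V,Z_{\le i},T)$, so conditioning on $J$ as well would not change this posterior. The KL divergence from the law of $(A^\star,V,Z_{\le i},J,T,x)$ to the law with $\tilde A$ in place of $A^\star$ is thus exactly $I_0$. By Pinsker's inequality, the expected losses differ by at most $\sqrt{I_0/2}$. ∎

### A.2 Proof of Theorem 2

Consider pairs $\theta=(P,E)$, where $E$ is a set of training samples with $P^N(E)\ge\delta$. It suffices to find a selector that meets the bound in expectation conditionally on $Z\in E$, for every pair. Indeed, if the set of samples on which the bound fails had probability at least $\delta$, taking it as $E$ would give a contradiction.

The conditional risk is linear in the selector's probabilities. By the minimax theorem, we may fix a finitely supported prior on $\theta$. Given $\theta$, draw $Z\sim P^N(\cdot\mid E)$ and an independent test episode from $P$. Let $i$ be uniform in $[N]$, and put $W=(i,Z_{<i},J,T_{-J})$.

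Let $\mu$ be the law of $(A^\star,W,z_J)$ and $\nu$ the law of $(A^\star,W,Z_i)$. They agree on $(A^\star,W)$. Obtain $\bar\mu$ and $\bar\nu$ from them by resampling $A^\star$ given $W$. Conditioning on $\theta$ for the first bound, and using the chain rule for both, we get

$$
\mathrm{KL}(\nu\|\mu)\le\frac1N\,\mathbb E\,\mathrm{KL}\big(P^N(\cdot\mid E)\,\|\,P^N\big)\le\frac{\ln(1/\delta)}N,
$$

$$
\mathrm{KL}(\nu\|\bar\nu)=\frac1NI(A^\star;Z\mid J,T_{-J})\le\frac{\ln|\mathcal A|}N.
$$

The distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$ satisfies $h^2\le\mathrm{KL}$ and the data processing inequality. In particular, $h(\bar\nu,\bar\mu)\le h(\nu,\mu)$. So

$$
h(\mu,\bar\mu)\le h_0:=\frac{2\sqrt{\ln(1/\delta)}+\sqrt{\ln|\mathcal A|}}{\sqrt N}.
$$

The selector draws $i$ and samples from the posterior of $A^\star$ given $(i,Z_{<i},T)$. As before, this equals the posterior given $(W,S_J)$. Let $\mu'$ be the joint law of the selected algorithm, $W$ and $z_J$.

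Resampling $x$ from $\mu(x\mid W,S_J)$ maps $\mu$ to $\mu'$ and fixes $\bar\mu$. Hence $h(\mu',\bar\mu)\le h_0$, and Cauchy–Schwarz gives

$$
h(\mu,\mu')^2\le4h_0^2\le\frac{20\ln(|\mathcal A|/\delta)}N.
$$

For $\ell\in[0,1]$, the triangle inequality gives $\sqrt{\mathbb E_{\mu'}\ell}\le\sqrt{\mathbb E_\mu\ell}+h(\mu,\mu')$. Finally, use $\mathbb E_\mu\ell=\mathbb E\,\mathcal R^\star(P)$ and $(y+z)^2\le(1+a)y^2+(1+1/a)z^2$. ∎

### A.3 Proof of Theorem 3

**Polynomial classes.** Let $F$ be the field with $2^D$ elements, where $D\to\infty$. A class consists of a uniform *bucket* in $[k']$, where $k\le k'<2k$, and a polynomial $f$ over $F$ of degree at most $s$. Its lower $s$ coefficients are independent and uniform. The law of its degree-$s$ coefficient, called the *top coefficient*, is specified later. An example displays the bucket and $(a,f(a))$ for a uniform $a\in F$.

The *candidates* are the test classes in the query's bucket. Their number $L$ is distributed as $1+\mathrm{Bin}(k-1,1/k')$, so

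$$
\Pr(L=2)\ge\tfrac12(1-1/k)^{k-1}\ge\frac1{2e}.
$$

Put $a_0=\mathbb E[1/L]$.

**Lemma 5.** *Condition on side information that is independent of $J$, the evaluation points and lower coefficients in the test episode, and the buckets of the other test classes. Suppose that the top coefficient of the query's class then has density $w$ relative to the uniform law.*

1. *Every predictor has accuracy at most $a_0+\mathbb E_{c\sim F}|w(c)-1|+o(1)$.*
2. *If $w=1+\gamma\chi$ with $\gamma\ge0$ and $\chi$ a balanced sign function, a rule that depends only on $\chi$ has accuracy at least $a_0+\gamma/(8e)-o(1)$.*

*Proof.* With probability $1-o(1)$, all evaluation points are distinct. The support values are then uniform and independent of all top coefficients. Let $\hat c_j$ be the top coefficient of the polynomial that interpolates $S_j$ and the query.

If $w\equiv1$, the $\hat c_j$ are independent and uniform, and given the observations $J$ is uniform among the candidates. A general $w$ multiplies the joint probability of the observations and $\{J=j\}$ by $w(\hat c_j)$. So a predictor $\hat\jmath$ has accuracy

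$$
\mathbb E_{w\equiv1}\big[w(\hat c_{\hat\jmath})\,\mathbf 1\{\hat\jmath\text{ is a candidate}\}/L\big]+o(1).
$$

For the first claim, bound $w(\hat c_{\hat\jmath})$ by $1+\sum_j|w(\hat c_j)-1|$, summing over the candidates. For the second, pick a candidate maximizing $\chi(\hat c_j)$. The gain over $a_0$ is $\gamma\,\mathbb E[(1-2^{1-L})/L]\ge\gamma\Pr(L=2)/4$. ∎

We also use the following fact. If $\sigma$ is uniform in $\{\pm1\}^d$ and $\bar\sigma_t=\mathbb E[\sigma_t\mid Y]$, then Pinsker's inequality and independence of the coordinates give

$$
\frac1d\sum_t\mathbb E\,\bar\sigma_t^2\le\frac{2I(\sigma;Y)}d. \tag{2}
$$

**Item 1.** Rounding down, assume that $d$ is a power of two, and take $k'=k$. Fix a map $c\mapsto(t(c),b(c))\in[d]\times\{\pm1\}$ with equal fibers. Under $P_\sigma$, the top coefficient has density $1+\gamma\sigma_{t(c)}b(c)$. Let $A_\sigma$ be the corresponding rule from Lemma 5.

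For uniform $\sigma$ we have $I(\sigma;Z)\le N\gamma^2$. By Lemma 5 and (2), the average excess risk is at least

$$
\frac{\gamma}{8e}-\gamma^2\sqrt{2N/d}-o(1).
$$

Take $\gamma=\frac1{64}\min\{1,\sqrt{d/N}\}$.

**Items 2 and 3: construction.** Fix an integer $1\le G\le k$ and $\rho\in(0,1]$. Take $k'=G\lceil k/G\rceil$ and divide the buckets into $G$ equal *groups*. Identify $F$ additively with $\mathbb F_2^D$, and write $\chi_r(c)=(-1)^{\langle r,c\rangle}$.

Draw $\sigma$ uniformly. Independently for each $l\in[M]$, draw a uniform *key* $r_l\in F$, a uniform group $g_l$, a uniform coordinate $t_l\in[d]$, and a sign $b_l$ with mean $\rho\sigma_{t_l}$. These choices define $P$ as follows.

- The top coefficient $c$ of a class in group $g$ is uniform subject to $\chi_{r_l}(c)=b_l$ for all $l$ with $g_l=g$. If the keys are linearly dependent over $\mathbb F_2$, let $c$ be uniform.
- Each example independently receives a uniform index $l\in[M]$. With probability $G/(ks+1)$, it displays $(r_l,g_l,t_l)$.

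We first take $M$ large and then let $D\to\infty$. We may thus assume that all examples receive distinct indices. For large $D$ we have $|\mathcal X|\le2^{4D}$.

The expected number of keys displayed in training is at most $2NG/k$. The number of test keys in any given group is $\mathrm{Bin}(ks+1,1/(ks+1))$. Let $\Lambda$ be the set of test keys in the query's group. Then $\mathbb E|\Lambda|=1$, $\mathbb E|\Lambda|^2\le2$ and $\Pr(\Lambda\neq\emptyset)\ge1-1/e$.

Algorithm $A_\sigma$ takes the first key $l\in\Lambda$ and applies the rule of Lemma 5 with $\chi=\sigma_{t_l}\chi_{r_l}$. If $\Lambda$ is empty, it picks the first candidate. Averaging over the signs and the other keys, its accuracy is at least

$$
a_0+\frac{(1-1/e)\rho}{8e}-o(1)\ \ge\ a_0+\frac\rho{35}-o(1). \tag{3}
$$

We now bound the accuracy of a learner that retains $(m+\frac1{20})\log_2|\mathcal X|\le(4m+\frac15)D$ bits.

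**Step 1: the joint density.** Let $\xi\in F^q$ list the keys displayed in training and the top coefficients $c_1,\dots,c_N$ of the training classes. Let $\xi'$ list the test keys and the top coefficient $c_0$ of the query's class.

Fix the learner's coins, $\sigma$, all $(g_l,t_l,b_l)$, the indices and which of them are displayed, the buckets and the evaluation points. Also fix $J$, the lower coefficients of the training classes, and the test support values. The summary is then a function of $\xi$, and this function does not depend on $\sigma$, the signs or the test episode. Success is a function of the summary and $\xi'$.

Up to $o(1)$ in $L^1$, the density of $(\xi,\xi')$ relative to the uniform law is

$$
\prod_{(l,i)}\big(1+b_l\chi_{r_l}(c_i)\big), \tag{4}
$$

where the product runs over displayed keys $l$ and classes $0\le i\le N$ in the same group. To see this, note that the product over all $M$ keys is the exact density when the keys are linearly independent. An undisplayed key integrates out to $1$ when $c_0,\dots,c_N$ are linearly independent. The exceptional sets have uniform measure $o(1)$, and all the densities are bounded independently of $D$.

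**Step 2: refining the summary.** A *form* $\lambda\in\mathbb F_2^q$ maps $\xi$ to $\lambda(\xi)=\sum_i\lambda_i\xi_i\in F$. Given a nonempty $R\subseteq F^q$, start with $R'=R$ and $\mathcal W=\{0\}$. Whenever some $\lambda\notin\mathcal W$ takes one value on more than a $2^{-D/2}$ fraction of $R'$, restrict $R'$ to that value and add $\lambda$ to the span $\mathcal W$.

This process ends with a *piece* $R'$. On it, every form in $\mathcal W$ is constant, and every other form takes each value with probability at most $2^{-D/2}$. Moreover,

$$
|R|\,2^{-D\dim\mathcal W/2}\le|R'|\le|F|^q\,2^{-D\dim\mathcal W},
$$

so $R$ has uniform measure at most $2^{-D\dim\mathcal W/2}$.

Remove pieces from each fiber of the summary until its remainder has measure below $2^{-(4m+9/20)D}$. Every piece has $\dim\mathcal W\le8m+9/10$, and hence $\dim\mathcal W\le8m$. All the remainders together have measure at most $2^{-D/4}$, and we discard them.

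Let $C_g$ be the space of forms supported on the training classes of group $g$. Let $K_g$ be the space supported on its training keys. Call $g$ *exposed* if $\mathcal W$ meets $C_g$ or $K_g$ nontrivially. These spaces have disjoint supports, so at most $8m$ groups are exposed. The query's group $g_0$ is uniform and independent of training, so it is exposed with probability at most $8m/G$.

**Step 3: removing the other forms.** The factors of (4) that link $\xi$ to $\xi'$ multiply to

$$
\prod_{l\text{ test}}\Big(\sum_{\lambda\in C_{g_l}}b_l^{|\lambda|}\chi_{r_l}(\lambda(\xi))\Big)\cdot\sum_{\lambda\in K_{g_0}}\Big(\prod_{l\in\lambda}b_l\Big)\chi_{c_0}(\lambda(\xi)). \tag{5}
$$

Expand (5) on a piece $R'$. Consider a term containing $\chi_y(\lambda(\xi))$, where $y$ is a coordinate of $\xi'$ and $\lambda\notin\mathcal W$. Fix the other coordinates of $\xi'$. For any function $\psi$, Parseval's identity gives

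$$
\mathbb E_y\Big(\mathbb E_{\xi\in R'}\big[\psi(\xi)\chi_y(\lambda(\xi))\big]\Big)^2
\le\|\psi\|_\infty^2\sum_c\Pr_{R'}(\lambda(\xi)=c)^2\le\|\psi\|_\infty^2\,2^{-D/2}.
$$

On $R'$ the summary is constant, so success depends only on $\xi'$. Take $\psi$ to be the product of the remaining factors that depend on $\xi$. The term then contributes $O(2^{-D/4})$ times the measure of $R'$ to the success probability. The number of terms does not depend on $D$. At a total cost of $o(1)$, we may therefore restrict every sum in (5) to $\mathcal W$.

If $g_0$ is not exposed, the last sum becomes $1$. So does the factor of each test key in an unexposed group. The factor of an exposed test key is the sum of a character over a subspace, so it is nonnegative. Its average over $r_l$ is $1$ whenever the coordinates of $\xi$ are linearly independent. It is therefore a density for $r_l$, determined by the training data and $b_l$.

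On the event that $g_0$ is not exposed, we may thus use the following experiment, with error $o(1)$.

1. Generate the training data from the signs of the training keys.
2. Generate each exposed test key from its sign, and all other test keys uniformly.
3. Draw $c_0$ with density $\prod_{l\in\Lambda}(1+b_l\chi_{r_l}(c_0))$.

**Step 4: the remaining information.** Now average over the variables fixed in Step 1. Let $Y$ contain the training data and its auxiliary randomness, the learner's coins, the query's bucket, all displayed triples with their positions, and the signs of the training keys and exposed test keys.

In the experiment above, $Y$ depends on $\sigma$ only through these signs. Their expected number is at most $2NG/k+8m$, and each has KL divergence at most $\rho^2$ from a fair coin. The chain rule gives

$$
I(\sigma;Y)\le\rho^2(2NG/k+8m).
$$

If $g_0$ is not exposed, the signs in $\Lambda$ are unrevealed. Given $Y$, the density of $c_0$ is

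$$
w(c)=\mathbb E\Big[\prod_{l\in\Lambda}\big(1+\rho\sigma_{t_l}\chi_{r_l}(c)\big)\,\Big|\,Y\Big].
$$

Expanding the product gives

$$
|w(c)-1|\le\rho\sum_{l\in\Lambda}|\bar\sigma_{t_l}|+\big[(1+\rho)^{|\Lambda|}-1-\rho|\Lambda|\big].
$$

The bracket has mean at most $e^\rho-1-\rho\le\rho^2$. Given $\Lambda$, the coordinates $t_l$ with $l\in\Lambda$ are uniform and independent of $\bar\sigma$. By Cauchy–Schwarz and (2), the first term contributes at most $2\rho\sqrt{I(\sigma;Y)/d}$.

Count every episode with an exposed query group as a success. Lemma 5 and (3) show that the average excess risk is at least

$$
\frac\rho{35}-\frac{8m}G-\rho^2-2\rho^2\sqrt{\frac{2NG/k+8m}d}-o(1). \tag{6}
$$

**Step 5: parameters.** For $m=0$, take $G=1$ and $\rho=10^{-3}\min\{1,\sqrt{kd/N}\}$. Then (6) is at least $\rho/50-o(1)$. This proves item 2, and item 3 for $m=0$.

For $m\ge k$, we have $N_{\rm eff}\ge N/2$, so item 3 follows from item 1.

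For $1\le m<k$, we have $N_{\rm eff}\ge\max\{m,mN/(2k)\}$. Take $\rho=c_*\min\{1,d/N_{\rm eff}\}$ for a small absolute constant $c_*$, and put $G=\lceil800m/\rho\rceil$.

- If $G\le k$, then $8m/G\le\rho/100$ and $\rho^2(2NG/k+8m)\le3212\,c_*d$. So (6) is at least $\rho/100-o(1)$.
- If $G>k$, then $\rho<800m/k$, so $\rho^2\le1600\,c_*d/N$. Item 1 gives a lower bound of order $\rho$. ∎

### A.4 Proof of Theorem 4

Let $\psi_{M,r}(b)$ be the probability that a uniform $r$-subset of an $M$-set meets $b$ given elements. Splitting according to the first of these elements that it contains gives

$$
\psi_{M,r}(b)=\frac rM\sum_{t=0}^{b-1}\Pr\big(\text{a uniform }(r-1)\text{-subset of an }(M-1)\text{-set avoids }t\text{ given elements}\big). \tag{7}
$$

In particular, $M\psi_{M,r}(b)$ is nondecreasing in $M$. Also, $\psi_{n-1,k-1}(b)=1-\phi_b$.

**Lemma 6.** *The ranking in step 5 of Algorithm 1 exists for every $A$ and $x$.*

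*Proof.* On a uniform tuple, $A$ returns a member of $B\subseteq[n]$ with probability $\frac kn\sum_{j\in B}w_j$. It can do so only if the tuple meets $B$. By (7),

$$
\sum_{j\in B}w_j\le\sum_{b<|B|}\phi_b,
$$

with equality for $B=[n]$. Since $\phi$ is nonincreasing, $w$ is majorized by $\phi$. Rado's theorem [24] states that a vector majorized by $\phi$ is a convex combination of permutations of $\phi$. ∎

**Lemma 7.** *Let $\mu$ be a distribution on the $r$-subsets $K$ of an $M$-set. Suppose that $\mu(K)\le e^\beta\mu(K')$ whenever $K$ and $K'$ differ by one swap. Then, for every element $j$ and set $B$,*

$$
(M-r)\,\mu(j\in K)\le e^\beta r\,\mu(j\notin K),\qquad
\mu(K\cap B\ne\emptyset)\le e^\beta\psi_{M,r}(|B|).
$$

*Proof.* List the elements of $B$, and let $F_t$ be the event that $K$ avoids the first $t$. A set in $F_t\setminus F_{t+1}$ has $M-t-r$ swaps into $F_{t+1}$. Each set in $F_{t+1}$ is reached by $r$ such swaps. Therefore

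$$
(M-t-r)\,\mu(F_t\setminus F_{t+1})\le e^\beta r\,\mu(F_{t+1}).
$$

The case $t=0$ is the first claim.

The second claim is trivial if $|B|>M-r$. Otherwise put $o_t=r/(M-t-r)$. By Bernoulli's inequality,

$$
\mu(F_t)\le(1+e^\beta o_t)\,\mu(F_{t+1})\le(1+o_t)^{e^\beta}\mu(F_{t+1}).
$$

Write $\psi=\psi_{M,r}(|B|)$, so that $\prod_{t<|B|}(1+o_t)^{-1}=1-\psi$. Then $\mu(F_{|B|})\ge(1-\psi)^{e^\beta}\ge1-e^\beta\psi$. ∎

**The posterior of the test set.** Condition on the $n$ shuffled records, including the hidden queries of the test classes. By exchangeability, the set $K$ of test classes is a uniform $k$-subset of $[n]$. The query's class, which we now call $J$, is uniform in $K$.

Let $\nu_K$ be the episode distribution in step 2 of the algorithm. Let $\ell_A(j)$ be the error probability of $A$ on the query $x_j$ and a uniform tuple containing $j$. The $\nu_K$-risk of $A$ is $\frac1N\sum_{j\notin K}\ell_A(j)$.

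Let $O$ consist of the output $A$ and the pool indices used in the first $u$ episodes. Let $U$ be the set of query classes of these episodes, so $|U|\le u$. Their likelihood is zero if $K$ meets $U$, and is otherwise independent of $K$.

A swap in $K$ changes $\nu_K$ by at most $1/N$ in total variation. Making this change in one of the last $v$ episodes changes each output probability by a factor of at most $1+(e^\eta-1)/N$. Making it in all $v$ changes it by a factor of at most $e^\beta$. Thus the posterior $\mu$ of $K$ given $O$ satisfies the hypothesis of Lemma 7 on $[n]\setminus U$.

**The test error.** Given $O$ and $J=j$, the set $K\setminus\{j\}$ satisfies the same hypothesis on $[n]\setminus(U\cup\{j\})$. It is also independent of the ranking. An error occurs exactly when it contains one of the $b_j$ members ranked above $j$. By Lemma 7 and the monotonicity following (7),

$$
\Pr(\text{error}\mid O,J=j)\le e^\beta\frac{n-1}{n-1-u}\,\mathbb E[1-\phi_{b_j}]\le\frac{e^\beta}{1-u/N}\,\ell_A(j).
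$$

The first claim of Lemma 7 gives

$$
\Pr(J=j\mid O)=\frac{\mu(j\in K)}k\le\frac{e^\beta\mu(j\notin K)}{N-u}.
$$

Multiply these bounds, sum over $j$ and average over $O$. This yields

$$
\Pr(\text{error})\le\frac{e^{2\beta}}{(1-u/N)^2}\,\mathbb E\Big[\frac1N\sum_{j\notin K}\ell_A(j)\Big].
$$

Given the pool and $K$, the training episodes are independent draws from $\nu_K$. By the guarantee for $\mathbf M$, the last expectation is at most $\alpha$ times the expected $\nu_K$-risk of $A^\star(P)$, plus $\varepsilon$. After averaging over the pool, an episode from $\nu_K$ has the law of a genuine episode. That expected risk is therefore $\mathcal R^\star(P)$. ∎
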